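# How Narrow Can Robust Counterfactual Welfare Bounds Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust multi-agent counterfactual prediction (RMAC) reports the range of a counterfactual quantity over all preferences under which logged actions have regret at most $\epsilon$. We ask how narrow this range can be if the analyst has unlimited data and may design the game that generates it, even tuning it to the true prior. We study optimal welfare for $n$ quasi-linear players with independent types, valued in $[0,1]$ and drawn from classes closed under pointwise maximum. We bound the best width for the worst prior from both sides by a correlation gap in which each player receives about $1/\epsilon$ independent samples. For fixed $n\ge2$ this gives sharp thresholds. In social choice among $d$ alternatives, the width vanishes if and only if $\epsilon d^{1-1/n}\to0$. In auctions of $m$ items with arbitrary monotone valuations, the critical regret is $2^{-m/2+o(m)}$ for two bidders and $(27/4)^{-2m/9+o(m)}$ for three or more. In matching markets with payments, the width is $O(n^{3/2}\epsilon^{1/4})$ for any number of items.

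## 1 Introduction

A market designer who is considering new rules first wants to know how much value they could create. Logged behavior can answer this question if participants optimize exactly. Since they rarely do, Peysakhovich, Kroer and Lerer (2019) proposed RMAC, which keeps every explanation of the log in which no participant loses more than $\epsilon$. Their experiments show that the resulting bounds can be wide at small $\epsilon$, and that the width depends strongly on which mechanism was logged.

This suggests that the remedy is to log a better mechanism. A standard candidate offers a random player one of $d$ alternatives, chosen uniformly, at a uniform price in $[0,1]$ (Becker, DeGroot and Marschak, 1964). A player with values $\hat\theta$ who behaves like $\theta$ then loses $\|\theta-\hat\theta\|_2^2/(2nd)$. So for fixed $n$, every value is pinned down once $\epsilon\ll1/d$. But the analyst wants one number rather than all $d$ values, and might hope to tolerate much more regret.

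Our main contribution is to determine how much more, when that number is optimal welfare. The obstacle is specific to having several agents. Each player can hide a liking for an outcome at very little cost, and if several players hide a liking for the *same* outcome, welfare changes. We show that, for type classes closed under pointwise maximum, there are priors for which no logging game prevents this. We also show that a game tuned to the prior removes every other obstacle, up to an explicit error term.

We apply this characterization to auctions, matching and social choice. For a fixed number of players, the best game tolerates polynomially more regret than the random offer in social choice, and exponentially more in combinatorial auctions. Even so, for the worst auction priors, no game gives vanishing width unless $\epsilon$ is exponentially small in the number of items. We find the exact base of the exponential.

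### 1.1 Related Work

The closest work is Peysakhovich, Kroer and Lerer (2019). They define the bounds, show that computing them is NP-hard, and argue informally for a $\sqrt\epsilon$ effect in single-item auctions. Chetty (2012) finds a square-root effect of optimization frictions on elasticities. Haile and Tamer (2003), Nekipelov, Syrgkanis and Tardos (2015), Hoy, Nekipelov and Syrgkanis (2015), and Syrgkanis, Tamer and Ziani (2017) bound values or welfare from bids. These papers take the logged mechanism as given.

Chawla, Hartline and Nekipelov (2016) design auctions for inference, with one-dimensional types and sampling error as the concern. Fiat et al. (2013) design mechanisms that penalize misreports quadratically. We optimize over all games with high-dimensional types, and our games need not recover the types.

Our characterization uses an additive, multi-sample version of the correlation gap of Agrawal et al. (2010). The quantity $d^{1-1/n}$ also governs the communication complexity of set disjointness under product distributions (Babai, Frankl and Simon, 1986; Dershowitz, Oshman and Roth, 2021), and our hard social choice priors are the sparse random sets familiar from that work. Our two-bidder valuations follow Nisan and Segal (2006). Roughgarden (2014) turns communication bounds into bounds on equilibria when action spaces are not too large. Communication bounds do not imply our results, since an action here may describe the entire type. Finally, our three-bidder instance uses the hashing construction of Coppersmith and Winograd (1990).

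## 2 Bayesian Games

There are $n\ge2$ players and a finite set $\mathcal K$ of outcomes, including a null outcome $0$. A type is a vector $\theta\in[0,1]^{\mathcal K}$ with $\theta(0)=0$. Players maximize expected value minus expected payment. A *prior* is a product distribution $F=F_1\times\dots\times F_n$ on type spaces $\Theta_1,\dots,\Theta_n$.

**Assumption 1 (Closure).** Each $\Theta_i$ is nonempty, compact and closed under the pointwise maximum $\vee$.

Unrestricted, monotone, subadditive, XOS and unit-demand valuations all satisfy this assumption.

**Definition 1.** A *logging game* $\mathcal G$ gives each player a finite action set, of any size. It maps each action profile to a lottery over $\mathcal K$ and to payments, of any sign and size.

Let the true prior $F$ have finite support, and let $\sigma$ be a Bayesian Nash equilibrium (BNE) of $\mathcal G$. The analyst observes the exact action distributions $\mathcal D=(\mathcal D_1,\dots,\mathcal D_n)$, so there is no sampling error. Against $\mathcal D_{-i}$, an action $a$ of player $i$ yields a lottery $x_a$ and an expected payment $t_a$. Write
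$$U_i(\theta)=\max_a\,(x_a\cdot\theta-t_a),\qquad \mathrm{Regret}_i(\theta,a)=U_i(\theta)-(x_a\cdot\theta-t_a).$$

## 3 The Narrowest RMAC Bounds

**Definition 2.** A prior $\hat F$ is *$\epsilon$-consistent* with $\mathcal D$ if, for each $i$, some coupling $(\hat\theta,a)$ of $\hat F_i$ and $\mathcal D_i$ has $\mathrm{Regret}_i(\hat\theta,a)\le\epsilon$ almost surely.

Such a prior has an $\epsilon$-BNE that generates exactly the observed data. The true prior is always $\epsilon$-consistent. Our evaluation function is optimal welfare:
$$W(\theta_1,\dots,\theta_n)=\max_{k\in\mathcal K}\sum_i\theta_i(k),\qquad V(F)=\mathbb E_F\,W.$$

The infimum and supremum of $V$ over $\epsilon$-consistent priors are the population RMAC bounds for $V$ when the counterfactual game is VCG. RMAC also requires a low-regret counterfactual action for each inferred type, and truthful reporting supplies one. We call the difference between the two bounds their *width*.

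**Question 1.** How small can the width be made by choosing the logging game?

**Definition 3.** The *optimal width* is
$$w(\epsilon)=\sup_F\ \inf_{\mathcal G,\sigma}\ \mathrm{width},$$
where $F$ ranges over finitely supported priors and $\sigma$ over the BNE of $\mathcal G$ under $F$.

A lower bound on $w$ applies to every inference method that is valid for all $\epsilon$-BNE, since the priors involved produce identical data. It also applies if the analyst evaluates realized welfare over the $\epsilon$-equilibria of VCG, which can only widen the interval. Our upper bounds concern $V$ alone.

## 4 Characterizing the Optimal Width

Let $\nu$ be a possibly correlated distribution over type profiles. Let $\nu^{(r)}$ be the prior in which each player, independently, has the pointwise maximum of $r$ independent draws from her marginal $\nu_i$.

**Definition 4.** The *$r$-sample correlation gap* is
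$$g(r)=\sup_\nu\big[\mathbb E_\nu W-V(\nu^{(r)})\big].$$

The function $g$ is nonnegative and nonincreasing. By continuity, restricting to finitely supported $\nu$ does not change it. Its definition involves no games or incentives.

**Theorem 1.** *Under Assumption 1, for every $\epsilon>0$ and every integer $r\ge1$,*
$$g(r)-\frac{n}{\epsilon r}\ \le\ w(\epsilon)\ \le\ g(r)+4n^2\sqrt{\epsilon r}.$$
*The upper bound holds even if logging is restricted to dominant-strategy equilibria of games in which one random player chooses from a random price list.*

For fixed $n$, the lower bound is effective when $r\gg1/\epsilon$ and the upper bound when $r\ll1/\epsilon$.

The proofs of all theorems are in the Appendix. For the lower bound, we replace one of the $r$ draws that make up a player's type. This costs her at most $1/r$ in expected regret, and the replacements can be coordinated across players. For the upper bound, we show that about $1/\epsilon$ *independent* perturbations can be added to each player without moving welfare, provided no price list detects them. A separation argument then produces the game.

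The game in the upper bound depends on $F$. It can be read as a test of a point estimate: its RMAC bounds are valid whatever the truth is, and they have the stated width if the estimate is right.

## 5 Applications

### 5.1 RMAC in Auctions

An outcome gives disjoint bundles of $m$ items to the bidders, and the null outcome allocates nothing. A type is any monotone function of the bidder's own bundle, with values in $[0,1]$ and value $0$ for the empty bundle. Put
$$c_2=\sqrt2,\qquad c_n=(27/4)^{2/9}\approx1.529\quad(n\ge3).$$

**Theorem 2.** *Fix $n\ge2$ and $c>1$, and let $m\to\infty$. If $c>c_n$, then $w(c^{-m})\to0$. If $c<c_n$, then $\liminf w(c^{-m})\ge1$.*

The guarantee from offering a random bundle requires $\epsilon\ll2^{-m}$. Better design lowers the base from $2$ to $c_n$ and no further. A third bidder makes the problem exponentially harder, while additional bidders leave the base unchanged.

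### 5.2 RMAC in Matching

Now each player receives at most one of $m$ items, and each item goes to at most one player. Item values are arbitrary in $[0,1]$, and being unmatched is worth $0$. Unlike in school choice, the logging game may use payments.

**Theorem 3.** *For all $n$, $m$ and $\epsilon>0$, we have $w(\epsilon)\le8n^{3/2}\epsilon^{1/4}$.*

So high-dimensional types alone do not prevent robust prediction.

### 5.3 RMAC in Social Choice

Finally, let $\mathcal K=\{0,1,\dots,d\}$ and allow all types.

**Theorem 4.** *Fix $n\ge2$, and let $d\to\infty$ with $\epsilon=\epsilon_d\in(0,1]$.*

*(a) $w(\epsilon)\to0$ if and only if $\epsilon d^{1-1/n}\to0$.*

*(b) Let $s\in\{1,\dots,n-1\}$. If $\epsilon d^{1-1/s}\to0$ and $\epsilon d^{1-1/(s+1)}\to\infty$, then $w(\epsilon)\to n-s$.*

For $\epsilon=d^{-\alpha}$, the limiting width is therefore a staircase. It equals $n-1$ for $0<\alpha<1/2$ and drops by one at each of $\alpha=\frac12,\frac23,\dots,\frac{n-1}n$. On the first step, the best game barely improves on the trivial interval $[0,n]$.

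The hard priors in Theorems 2 and 4 are i.i.d. across players. When the game and its equilibrium are symmetric, so are the alternative priors we construct. The lower bounds thus hold in the symmetric setting in which RMAC was introduced.

## 6 Conclusion

For optimal welfare and type classes closed under maximum, the limit of robust counterfactual prediction is set by a sampling question: can about $1/\epsilon$ independent draws per player imitate coordination among the players?

Several questions remain. Our logging games come from a separation argument, and we do not show that they can be found efficiently. We locate the thresholds in Theorems 2 and 4, but not the exact rate at which the width vanishes below them. Submodular and gross substitutes valuations violate Assumption 1 and are not covered.

## 7 Appendix

Throughout, ties between outcomes are broken by a fixed order on $\mathcal K$. We write $\kappa(\psi)$ for the welfare-maximizing outcome at a profile $\psi$.

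### 7.1 Hiding a Correlated Profile

**Lemma 1.** *Let $\nu$ have finite support, with all values at most $h$, and let $F=\nu^{(r)}$. For every logging game and every BNE under $F$, the width is at least*
$$\mathbb E_\nu W-V(F)-\frac{nh^2}{\epsilon r}.$$

*Proof.* Draw $\psi\sim\nu$. Carry out the following construction for each player $i$, with fresh randomness. Draw $\phi^1,\dots,\phi^r$ independently from $\nu_i$, put $\theta=\bigvee_l\phi^l$, and draw $a\sim\sigma_i(\theta)$. Let $\theta^{-l}$ be the maximum with $\phi^l$ omitted, an empty maximum being zero. Put $\theta'=\psi_i\vee\theta^{-1}$.

Both $\theta$ and $\theta'$ have law $F_i$. Since $a$ is optimal for $\theta$,
$$\mathrm{Regret}_i(\theta',a)=U_i(\theta')-U_i(\theta)+x_a\cdot(\theta-\theta').$$
The first two terms cancel in expectation, so
$$\mathbb E\,\mathrm{Regret}_i(\theta',a)\le\mathbb E\big[x_a\cdot(\theta-\theta^{-1})\big]=\frac1r\,\mathbb E\Big[x_a\cdot\sum_l(\theta-\theta^{-l})\Big]\le\frac hr.$$
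The equality holds because $a$ depends on the draws only through their maximum. The last inequality holds because, at each outcome, at most one omission lowers the maximum.

Set $\hat\theta=\theta'$ if $\mathrm{Regret}_i(\theta',a)\le\epsilon$. Otherwise set $\hat\theta=\theta$ and say that $i$ *fails*. By Markov's inequality, $i$ fails with probability at most $h/(\epsilon r)$.

Conditional on $\psi$, the pairs $(\hat\theta,a)$ are independent across players, have regret at most $\epsilon$, and have action marginals $\mathcal D_i$. They therefore define an $\epsilon$-consistent prior $\hat F^\psi$. Evaluating welfare at $\kappa(\psi)$ gives
$$V(\hat F^\psi)\ge W(\psi)-h\sum_i\Pr[i\text{ fails}\mid\psi].$$
By averaging, some $\psi$ has $V(\hat F^\psi)\ge\mathbb E_\nu W-nh^2/(\epsilon r)$. Since $F$ is also $\epsilon$-consistent, the lemma follows. ∎

### 7.2 Perturbations That No Price List Detects

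Fix a finitely supported prior $F$. A *perturbation* $\omega$ is a tuple of maps $\omega_i:\operatorname{supp}F_i\to\Theta_i$. Perturbations form a compact space $\Omega$. Put
$$V(\omega)=\mathbb E_{\theta\sim F}\,W(\omega_1(\theta_1),\dots,\omega_n(\theta_n)).$$

It is convenient to write prices as subsidies. In a *probe* $(i,b)$, with $b\in[0,n]^{\mathcal K}$, player $i$ picks an outcome $k$ and receives $b(k)$. Let $k_b(\theta)$ maximize $\theta+b$, and define
$$R_b(\theta,\hat\theta)=\max_k(\hat\theta+b)(k)-(\hat\theta+b)(k_b(\theta)),\qquad R_{i,b}(\omega)=\mathbb E_{\theta_i\sim F_i}R_b(\theta_i,\omega_i(\theta_i)).$$
Both $V$ and $R_{i,b}$ are continuous on $\Omega$.

**Lemma 2.** *Let $\pi$ be a distribution on $\Omega$ with $\mathbb E_\pi R_{i,b}\le\rho$ for every probe. Then, for every $r\ge1$,*
$$V(F)-n\sqrt{2n\rho}\ \le\ \mathbb E_\pi V(\omega)\ \le\ V(F)+g(r)+n\sqrt{2n\rho r}.$$

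*Proof.* Take types $\theta,\hat\theta$ and a vector $y\in[0,n-1]^{\mathcal K}$ with $y(0)=0$. Let $z=\max(\theta+y)$, attained at $k^*$, and let $\hat z=\max(\hat\theta+y)$. For $s\in[0,n]$, let $b_s$ equal $y$ except that $b_s(0)=s$.

- If $s>z$, type $\theta$ picks $0$, so $R_{b_s}(\theta,\hat\theta)=(\hat z-s)_+$.
- If $s<z$, type $\theta$ picks $k^*$, so $R_{b_s}(\theta,\hat\theta)\ge\big(s-(\hat\theta+y)(k^*)\big)_+$.

Integrating over $s$ gives
$$(\hat z-z)_+^2+\big(\theta(k^*)-\hat\theta(k^*)\big)_+^2\le2\int_0^nR_{b_s}(\theta,\hat\theta)\,ds.$$
Now let $\theta=\theta_i\sim F_i$ and $\hat\theta=\omega_i(\theta_i)$, with $\omega\sim\pi$ independent of $\theta_i$. For any random $y$ independent of $(\theta_i,\omega)$, the hypothesis yields
$$\mathbb E(\hat z-z)_+^2+\mathbb E\big(\theta(k^*)-\hat\theta(k^*)\big)_+^2\le2n\rho.\tag{1}$$

For the lower bound, draw a profile from $F$ and take $y=\sum_{j\ne i}\theta_j$. Then $k^*$ is the optimal outcome of the profile. By (1), the perturbation lowers each player's value for it by at most $\sqrt{2n\rho}$ in expectation. Sum over the players.

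For the upper bound, also draw $nr$ independent perturbations $\omega^{i,l}\sim\pi$. Put
$$\bar\theta_i=\theta_i\vee\bigvee_{l=1}^r\omega^{i,l}_i(\theta_i),\qquad Z_i=W(\bar\theta_1,\dots,\bar\theta_i,\theta_{i+1},\dots,\theta_n).$$
The vector $y=\sum_{j<i}\bar\theta_j+\sum_{j>i}\theta_j$ is independent of $\theta_i$ and player $i$'s perturbations. Let $\hat z_l=\max(\omega_i^{i,l}(\theta_i)+y)$. Then $Z_{i-1}=z$ and
$$(Z_i-Z_{i-1})^2=\max_l(\hat z_l-z)_+^2\le\sum_l(\hat z_l-z)_+^2.$$
By (1), $\mathbb E(Z_i-Z_{i-1})\le\sqrt{2n\rho r}$. Hence $\mathbb EZ_n\le V(F)+n\sqrt{2n\rho r}$.

Finally, condition on the true profile $\theta$, and let $\nu$ be the law of $(\omega_i(\theta_i))_i$ under $\pi$. Then
$$\mathbb E[Z_n\mid\theta]\ge V(\nu^{(r)})\ge\mathbb E_\nu W-g(r).$$
Averaging over $\theta$ gives $\mathbb EZ_n\ge\mathbb E_\pi V(\omega)-g(r)$. ∎

### 7.3 Two Combinatorial Lemmas

The first lemma is a weighted birthday bound, proved by the second moment method.

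**Lemma 3.** *Let $J$ be a nonempty set of players. Suppose the types of each $i\in J$ depend on an outcome $k$ only through a component $k_i$. Suppose there are probability weights $\beta_i$ on these components, and $L\ge1$, such that every outcome $k$ has an index $j_0\in J$ with*
$$\prod_{i\in J\setminus\{j_0\}}\min\{1,L\beta_i(k_i)\}\ge1/L.\tag{2}$$
*For each $\delta\in(0,1)$ there is a constant $C=C(n,\delta)$ such that, for all $r\ge CL$ and all $\nu$,*
$$V(\nu^{(r)})\ge M-2\delta,\qquad\text{where } M=\mathbb E_{\psi\sim\nu}\sum_{i\in J}\psi_i(\kappa(\psi)).$$

*Proof.* We may assume $M>\delta$. Write $\kappa=\kappa(\psi)$. On its support, define
$$v_i(S)=\mathbb E[\psi_i(\kappa)\mid\kappa_i=S],\qquad v(k)=\sum_{i\in J}v_i(k_i).$$
Since $\mathbb Ev(\kappa)=M$ and $v\le n$, the event $v(\kappa)\ge M-\delta$ has probability at least $\delta/n$. Let $\lambda$ be the law of $\kappa$ given this event, with component marginals $\lambda_i$. Put
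$$\mathcal S=\{k\in\operatorname{supp}\lambda:\ \lambda_i(k_i)\ge\beta_i(k_i)/(2n)\text{ for all }i\in J\}.$$
A union bound gives $\lambda(\mathcal S)\ge1/2$.

*Step 1: an overlap bound.* Let $u_i(S)=\min\{1,2nL\lambda_i(S)\}$. We claim that for $k\in\mathcal S$ and $I\subseteq J$,
$$\lambda\{k':k'_i=k_i\text{ for all }i\in I\}\le\prod_{i\in I}u_i(k_i).\tag{3}$$
This is trivial if the product is $1$. Otherwise let $j\in I$ give the smallest factor, which equals $2nL\lambda_j(k_j)$. The product over $I\setminus\{j\}$ is at least the product over $I\setminus\{j_0\}$. The latter is at least $1/L$, by (2) and the definition of $\mathcal S$. So the right side of (3) is at least $\lambda_j(k_j)$, which proves the claim.

*Step 2: covering an outcome.* For each $i\in J$, independently, draw $t=\lceil2n^2L/\delta\rceil$ profiles from $\nu$. Give each profile the *label* $\kappa_i$, and let $O_i$ be the set of labels obtained. Since $\Pr[\kappa_i=S]\ge(\delta/n)\lambda_i(S)$,
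$$q_i(S):=\Pr[S\in O_i]\ge1-e^{-2nL\lambda_i(S)}\ge u_i(S)/2.$$
For $S\ne S'$, the events $S\in O_i$ and $S'\in O_i$ are negatively correlated, because $(1-p-p')^t\le(1-p)^t(1-p')^t$. Define
$$Y=\sum_{k\in\mathcal S}\lambda(k)\prod_{i\in J}\frac{\mathbf 1[k_i\in O_i]}{q_i(k_i)}.$$
Then $\mathbb EY\ge1/2$. Grouping pairs by the set of components on which they agree, and using (3),
$$\mathbb EY^2\le\sum_{k,k'\in\mathcal S}\lambda(k)\lambda(k')\prod_{i\in J:\,k_i=k'_i}\frac2{u_i(k_i)}\le\sum_{I\subseteq J}2^{|I|}\le3^n.$$
By Cauchy–Schwarz, $\Pr[Y>0]\ge1/(4\cdot3^n)$. Repeat with $\lceil4\cdot3^n\ln(n/\delta)\rceil$ independent batches, which uses at most $C(n,\delta)L$ draws per player. With probability at least $1-\delta/n$, some $k\in\mathcal S$ has each $k_i$ among player $i$'s labels.

*Step 3: welfare.* Realize $\nu^{(r)}$ by giving each player $i$ the maximum of the $i$th types in her own $r$ profiles. Condition on all labels, and suppose such a $k$ exists. For each $i\in J$, take her first profile with label $k_i$. Its $i$th type has conditional expected value $v_i(k_i)$ at $k$. So conditional expected welfare is at least $v(k)\ge M-\delta$, and
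$$V(\nu^{(r)})\ge(1-\delta/n)(M-\delta)\ge M-2\delta.\qquad∎$$

The second lemma is due to Coppersmith and Winograd (1990). We include its short proof.

**Lemma 4.** *There are $N\ge\binom{3t}{t}e^{-O(\sqrt t)}$ partitions $(A_a,B_a,C_a)$ of $[3t]$ into sets of size $t$ such that $A_a,B_b,C_c$ are pairwise disjoint only if $a=b=c$.*

*Proof.* Let $Q=\binom{2t}t$ and take a prime $p\in[12Q,24Q]$. By Behrend (1946), there is a set $X\subset\mathbb Z_p$ of size $pe^{-O(\sqrt{\log p})}$ in which $x+y=2z$ forces $x=y=z$. Choose $\alpha,\alpha',\xi_1,\dots,\xi_{3t}$ independently and uniformly in $\mathbb Z_p$. Write $\xi(A)=\sum_{e\in A}\xi_e$, and put
$$\chi_1(A)=\alpha+\xi(A),\qquad\chi_2(B)=\alpha'+\xi(B),\qquad\chi_3(C)=\frac{\alpha+\alpha'+\xi([3t]\setminus C)}2.$$
Every ordered partition into thirds has $\chi_1+\chi_2=2\chi_3$. Call it *alive* if all three values lie in $X$, in which case they are equal. This has probability $|X|/p^2$, even conditional on $\xi$.

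Two distinct partitions with a common part in the same position are both alive with probability $|X|/p^3$, since one further nontrivial linear equation in $\xi$ must hold. Each partition has fewer than $3Q$ such neighbors. Keep the alive partitions that have no alive neighbor. Their expected number is at least
$$\binom{3t}tQ\,\frac{|X|}{p^2}\Big(1-\frac{3Q}p\Big)\ge\binom{3t}te^{-O(\sqrt t)}.$$
If parts $A_a,B_b,C_c$ of kept partitions are pairwise disjoint, they form an alive partition. It shares a part with each of the three, so it equals all of them. ∎

### 7.4 Proofs of Theorems

**Proof of Theorem 1.** The lower bound is Lemma 1 with $h=1$, after taking the supremum over $\nu$.

For the upper bound, fix $F$ and $\zeta>0$, and set $\rho=2n\epsilon$. Let $[V^-,V^+]$ be the interval in Lemma 2. Define two sets of distributions on $\Omega$:
$$\Pi^+=\{\pi:\mathbb E_\pi V\ge V^++\zeta\},\qquad\Pi^-=\{\pi:\mathbb E_\pi V\le V^--\zeta\}.$$
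Both are convex and weakly compact.

By Lemma 2, the open sets $\{\pi:\mathbb E_\pi R_{i,b}>\rho\}$ cover $\Pi^+$. Take a finite subcover, with $T$ probes. The vectors of expected regrets on these probes, for $\pi\in\Pi^+$, form a compact convex set disjoint from $(-\infty,\rho]^T$. A strictly separating functional has nonnegative coefficients. Normalizing it gives a distribution $\mu^+$ on the probes with
$$\mathbb E_{(i,b)\sim\mu^+}\mathbb E_\pi R_{i,b}>\rho\quad\text{for all }\pi\in\Pi^+.$$
Obtain $\mu^-$ from $\Pi^-$ in the same way. If either set is empty, use any single probe for it. Let $\mu=(\mu^++\mu^-)/2$.

In the logging game, each player names an outcome for each of her probes in the support of $\mu$. One probe $(i,b)\sim\mu$ is drawn, player $i$'s answer is implemented, and she receives its subsidy. The strategy $\sigma_i(\theta)$ that answers $k_b(\theta)$ to each probe is dominant, and
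$$\mathrm{Regret}_i(\hat\theta,\sigma_i(\theta))=\sum_b\mu(i,b)R_b(\theta,\hat\theta).$$

Let $\hat F$ be $\epsilon$-consistent with the resulting data. For each $i$ and $\theta\in\operatorname{supp}F_i$, independently draw $\omega_i(\theta)$ from the law of $\hat\theta$ given the action $\sigma_i(\theta)$ in the coupling of Definition 2. This defines a distribution $\pi$ with
$$\mathbb E_\pi V=V(\hat F),\qquad\mathbb E_\mu\mathbb E_\pi R_{i,b}\le n\epsilon.$$
Regrets are nonnegative, so the expected regret under each of $\mu^+$ and $\mu^-$ is at most $\rho$. Thus $\pi\notin\Pi^+\cup\Pi^-$, and the width is at most
$$V^+-V^-+2\zeta\le g(r)+4n^2\sqrt{\epsilon r}+2\zeta.$$
Let $\zeta\to0$. ∎

**Proof of Theorem 2.** *Upper bound.* Let $H$ be the binary entropy and let
$$\gamma=\max_{2\le s\le n}(1-1/s)H(1/s).$$
For $s=2,\dots,6$, the expression is $0.500,\ 0.612,\ 0.608,\ 0.578,\ 0.542$ to three places. For $s\ge7$ it is below $H(1/7)<0.6$. The maximum is therefore at $s=\min\{n,3\}$, and $2^\gamma=c_n$.

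We check (2) with $J=[n]$, bundles as components, and
$$\beta_i(S)=\frac1{(m+1)\binom m{|S|}},\qquad L=(m+1)2^{\gamma m}.$$
For an allocation $(S_1,\dots,S_n)$, put $z_i=|S_i|/m$. Then $L\beta_i(S_i)\ge2^{(\gamma-H(z_i))m}$. Let $j_0$ have the largest bundle, and let $I=\{i\ne j_0:H(z_i)>\gamma\}$.

If $I$ is empty, the product in (2) is $1$. Otherwise put $s=|I|+1$. The bundles are disjoint and $j_0$ has the largest, so the mean of $z_i$ over $I$ is at most $1/s\le1/2$. Since $H$ is concave, and increasing on $[0,1/2]$,
$$\sum_{i\in I}H(z_i)\le(s-1)H(1/s)\le s\gamma.$$
The product in (2) is then at least $2^{((s-1)\gamma-s\gamma)m}\ge1/L$.

Lemma 3 gives $g(r)\le2\delta$ for $r=\lceil CL\rceil$. If $c>c_n$, then $c^{-m}r\to0$. Theorem 1 gives $\limsup w(c^{-m})\le2\delta$ for every $\delta\in(0,1)$.

*Lower bound.* Let $c<c'<c_n$ and $r=\lceil(c')^m\rceil$, so that $c^{-m}r\to\infty$. By Theorem 1, it suffices to show $g(r)\ge1-o(1)$.

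Suppose $n\ge3$. Reserve three items $e_1,e_2,e_3$, and apply Lemma 4 to the others with $t=\lfloor(m-3)/3\rfloor$. This gives $N\ge(27/4)^{m/3-o(m)}$ partitions. Let $f_a(S)=1$ if $S$ contains one of
$$A_a\cup\{e_1\},\qquad B_a\cup\{e_2\},\qquad C_a\cup\{e_3\},$$
and let $f_a(S)=0$ otherwise. Under $\nu$, all bidders have valuation $f_a$ for a common uniform index $a$. Then $\mathbb E_\nu W=3$.

Under $\nu^{(r)}$, each satisfied bidder needs a reserved item, so $W\le3$. If $W=3$, Lemma 4 shows that three bidders drew a common index. This has probability at most
$$\binom n3N(r/N)^3\to0,$$
because $N^{2/3}\ge c_n^{m-o(m)}$. Hence $V(\nu^{(r)})\le2+o(1)$.

For $n=2$, reserve two items. Let $A_a$ range over the $N=2^{m-o(m)}$ subsets of the other items of size $\lfloor(m-2)/2\rfloor$, and let $B_a$ be the complement of $A_a$ among those items. Then $A_a\cap B_b=\emptyset$ only if $a=b$. Define $f_a$ from $A_a\cup\{e_1\}$ and $B_a\cup\{e_2\}$ as before. Now $\mathbb E_\nu W=2$ and $V(\nu^{(r)})\le1+r^2/N=1+o(1)$. ∎

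**Proof of Theorem 3.** We first show that $g(r)\le2n/\sqrt r$. Realize $\nu^{(r)}$ by drawing $r$ independent profiles for each player. For each of player $i$'s profiles, put weight $1/r$ on the edge from $i$ to the item, if any, that she receives in that profile's optimal matching. Each player has total weight at most $1$. Under the realized types, the weighted edges have expected total value at least $\mathbb E_\nu W$.

The load $\ell_j$ on item $j$ has mean $p_j\le1$, the probability that the optimal matching under $\nu$ uses $j$. Its variance is at most $p_j/r$. Also,
$$(\ell_j-1)_+\le\ell_j|\ell_j-p_j|\le(\ell_j-p_j)^2+p_j|\ell_j-p_j|.$$
Hence $\mathbb E(\ell_j-1)_+\le2p_j/\sqrt r$.

Scaling down the edges at overloaded items gives a fractional matching and loses at most $\sum_j(\ell_j-1)_+$ in value. The bipartite matching polytope is integral and $\sum_jp_j\le n$, so $g(r)\le2n/\sqrt r$.

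If $n\sqrt\epsilon>1$, the theorem follows from $w\le n$. Otherwise take $r=\lceil1/(n\sqrt\epsilon)\rceil\le2/(n\sqrt\epsilon)$ in Theorem 1. This gives
$$w(\epsilon)\le(2+4\sqrt2)\,n^{3/2}\epsilon^{1/4}\le8n^{3/2}\epsilon^{1/4}.\qquad∎$$

**Proof of Theorem 4.** *Upper bounds.* Let $J$ be any set of $s$ players, where $1\le s\le n$. Take $k_i=k$, uniform weights $\beta_i$, and $L=(d+1)^{1-1/s}$. Then (2) holds with equality. Players outside $J$ contribute at most $n-s$ to welfare, so Lemma 3 gives
$$g(\lceil CL\rceil)\le n-s+2\delta.$$
If $\epsilon d^{1-1/s}\to0$, Theorem 1 gives $\limsup w\le n-s$, since $\delta$ is arbitrary. This is the upper bound in (b). The case $s=n$ is the "if" part of (a).

*Lower bounds.* Under $\nu$, let all players have value $h\in(0,1]$ for a common uniform alternative in $\{1,\dots,d\}$, and value $0$ elsewhere. Then $\mathbb E_\nu W=nh$. Under $\nu^{(r)}$, welfare exceeds $sh$ only if $s+1$ players drew a common alternative. This has probability at most
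$$\binom n{s+1}\frac{r^{s+1}}{d^s}.\tag{4}$$

For (b), take $h=1$ and choose $r$ with $\epsilon r\to\infty$ and $r/d^{s/(s+1)}\to0$. Then (4) tends to $0$, and Lemma 1 gives $w\ge n-s-o(1)$.

For (a), let $d\ge2$, put $\eta=\epsilon d^{1-1/n}$, and take
$$r=\big\lfloor(d^{n-1}/2)^{1/n}\big\rfloor\ge d^{1-1/n}/3.$$
With $s=n-1$, the bound (4) is at most $1/2$, so $V(\nu^{(r)})\le(n-\frac12)h$. Lemma 1 gives $w\ge h/2-3nh^2/\eta$. Choosing $h=\min\{1,\eta/(12n)\}$ yields
$$w(\epsilon)\ge\frac14\min\Big\{1,\frac{\epsilon d^{1-1/n}}{12n}\Big\}.$$
So $w(\epsilon)\to0$ forces $\epsilon d^{1-1/n}\to0$. ∎
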